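# The number of cycles in Lasdon's algorithm for minimizing barrier functions

Claude

*Autonomous unpublished manuscript*

Lasdon's algorithm linearizes the objective and constraints inside a barrier function, minimizes this model over a ball, and searches exactly along the result. It was meant to cope with the ill-conditioning that appears as the barrier parameter $r$ tends to zero. We ask whether it does, for smooth convex programs.

For a fixed radius and a nondegenerate boundary solution that is not a vertex, we derive an explicit local $1/k$ law for the error, uniform in $r$. It holds from non-tangential starts while the radius is binding and the inactive constraints have negligible effect, and it shows that the ill-conditioning survives.

A rule for varying the radius, which Lasdon tried without analysis, does much better. For the logarithmic barrier and a strongly convex objective, it reduces a bounded initial error $\Delta_0$ to $\varepsilon\le r$ in $O(\sqrt{\Delta_0/r}+\ln(1/\varepsilon))$ cycles. A planar example shows that the power of $r$ is sharp. On that example the fixed radius, and the primal Newton method with any positive step sizes, need at least order $1/r$ cycles.

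## 1. Introduction

A barrier method replaces a constrained problem by the minimization of a function $P$ that depends on a small parameter $r$. At a boundary solution other than a vertex, the Hessian of $P$ becomes arbitrarily ill-conditioned as $r\to0$ [2]. Lasdon [1] argued that quadratic models suit such functions poorly, and proposed a first order model $\tilde P$ which retains the barrier. He proved that the limit points of the resulting algorithm are stationary, but gave no rate. The dependence of the number of cycles on $r$, which is the real test of his argument, appears not to have been studied.

Related results do not settle the matter. The algorithm is an early linearization method for convex composite functions [3]. The $O(1/k)$ bounds for such methods in [4, 5] involve curvature constants which are infinite for a barrier. Rates independent of the outer function are available for strongly convex data when Lipschitz constants are built into the model [4], but Lasdon's model uses none. The damped phase of Newton's method takes $O(\Delta_0/r)$ steps when $P/r$ is self-concordant, where $\Delta_0$ is the initial error [6]. Bounds polynomial in $1/r$ without self-concordance appear in [7, 8].

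Directions of fixed length are known to cause sublinear convergence in the Frank–Wolfe method [9] and in feasible direction methods [10]. The closest result to ours is that of Li, Condat and Richtárik [11, theorem 7]. They find the exact constant in the $1/k$ rate of Frank–Wolfe for an isotropic quadratic on a family of triangles.

In this paper we first treat a fixed radius $\delta$, in any dimension and with any norm. For the Euclidean norm, under the local hypotheses of section 4, the error $\Delta_k$ satisfies

$$\frac1{\Delta_k}\approx\frac1{\Delta_0}+\frac{8k}{\mu\delta^2},$$

where $\mu$ is the largest eigenvalue of the reduced Hessian of the Lagrangian. Neither $r$ nor the choice of barrier enters. We then analyze the radius rule which Lasdon used in some of his experiments. For the logarithmic barrier and a strongly convex objective, its global bound has the square root of the leading term in the Newton bound. An example shows that this difference between the two methods is real.

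## 2. The $\tilde P$-algorithm with fixed and variable radius

We consider

**Problem NLP.** Minimize $f(x)$ over $x\in\mathbb R^n$, subject to $g_i(x)\ge0$, $i=1,\dots,m$.

**Assumption 1.** The function $f$ is convex, the $g_i$ are concave, and all are of class $C^3$ on $\mathbb R^n$. There is a point $\hat x$ at which every $g_i$ is positive.

The barrier $B$ satisfies $B'(z)=-z^{-p}$ for a fixed $p\ge1$, and $B(z)=+\infty$ for $z\le0$. The cases $p=1,2$ give $-\ln z$ and $1/z$. For $0<r<1$ put

$$P(x)=f(x)+r\sum_{i=1}^mB(g_i(x)),\qquad \rho=r^{1/p},\qquad \Delta(x)=P(x)-P(x^*),$$

where $x^*$ minimizes $P$. This point exists and is unique in the cases treated below. Let $N$ be a norm.

**Problem DF$(x,\delta)$.** Minimize

$$\tilde P(s)=f(x)+\nabla f(x)^Ts+r\sum_{i=1}^mB\big(g_i(x)+\nabla g_i(x)^Ts\big)$$

subject to $N(s)\le\delta$.

Starting from a strictly feasible $x_0$, cycle $k$ of the algorithm has three steps.

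1. Find a solution $s_k$ of DF$(x_k,\delta_k)$.
2. Let $\alpha_k$ minimize $P(x_k+\alpha s_k)$ over $\alpha\ge0$, and put $x_{k+1}=x_k+\alpha_ks_k$.
3. With a *fixed radius*, put $\delta_{k+1}=\delta_k$. With a *variable radius* [1, section 8], put

$$\delta_{k+1}=\begin{cases}\delta_k/1.5&\text{if }\alpha_k<0.8,\\ 1.5\,\delta_k&\text{if }\alpha_k>1.2,\\ \delta_k&\text{otherwise.}\end{cases}\tag{2.1}$$

A cycle is *binding* if $N(s_k)=\delta_k$. When discussing one cycle we drop the index, mark values at the next point by a subscript $+$, and write $\phi(t)=P(x+ts)$.

The Euclidean norm is $|\cdot|$. The letter $C$ denotes positive constants which may change from line to line. These, and the constants in $O(\cdot)$, are independent of $r$, the current radius and the cycle. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

## 3. Rate of convergence with a fixed radius

In this section and the next we add

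**Assumption 2.** NLP has a solution $\bar x$ whose active constraints are $g_1,\dots,g_q$, with $0<q<n$. Their gradients are independent and their multipliers $\bar\lambda_i$ are positive. The matrix $L=\nabla^2(f-\sum_{i\le q}\bar\lambda_ig_i)(\bar x)$ is positive definite on the tangent space of the active constraints.

Fix $\bar\delta>0$ such that $g_i(\bar x)+\nabla g_i(\bar x)^Ts>0$ whenever $i>q$ and $N(s)\le\bar\delta$. We consider radii $\delta\le\bar\delta$. The effect of the inactive constraints is measured by

$$\nu=r\delta^2\ \text{ if } q<m,\qquad \nu=0\ \text{ if } q=m.$$

Near $\bar x$, let $a=(g_1,\dots,g_q)$ have Jacobian $J$, and put $J^\dagger=J^T(JJ^T)^{-1}$. Let the columns of $Z(x)$ be an orthonormal basis, of class $C^2$, for the null space of $J(x)$. Bars denote values at $\bar x$. The reduced Hessian is $A=\bar Z^TL\bar Z$.

Put $f_r=f+r\sum_{i>q}B(g_i)$, and define $e(x)$ and $\lambda(x)$ by

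$$\nabla f_r=Ze+J^T\lambda .$$

Since $e=Z^T(\nabla f_r-J^T\bar\lambda)$, its Jacobian is

$$e'(x)=\bar Z^TL+O(r+|x-\bar x|).\tag{3.1}$$

Thus $(e,a)$ is a coordinate system near $\bar x$, uniformly for small $r$. The equation $\nabla P=0$ reads $e=0$, $a_i=\rho\lambda_i^{-1/p}$. The implicit function theorem gives $x^*=\bar x+O(\rho)$ and $a_i^*:=g_i(x^*)\asymp\rho$ for $i\le q$.

Let $W=\operatorname{diag}(rB''(a_i^*))$, whose diagonal entries are $\asymp1/\rho$. Define

$$v=a-a^*,\qquad c=v^TWv,\qquad E=e^TA^{-1}e,\qquad h=\max\{-e^Td: N(\bar Zd)\le\delta\}.$$

Here $c$ measures the normal error, $E$ measures the tangential error, and $h\asymp\delta\sqrt E$.

**Theorem 1.** *Let assumptions 1 and 2 hold, and let the radius $\delta\le\bar\delta$ be fixed. For each $\varepsilon\in(0,1)$ there is an integer $K$ such that the following is true for all sufficiently small $\kappa>0$. Suppose that*

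$$\rho\le\kappa,\qquad 0<\Delta_0\le\kappa\min(\rho,\delta^2),\qquad c_0\ge\varepsilon\Delta_0,\tag{3.2}$$

*and that each cycle $j<k$ is binding and has $\nu\le\kappa\Delta_j$. If $k\ge K$, then*

$$\left|\Delta_k\Big(\frac2{c_0}+\sum_{j<k}\frac8{s_j^TLs_j}\Big)-1\right|\le\varepsilon,\tag{3.3}$$

*and $s_j^TLs_j\asymp\delta^2$. If $\nu/\kappa<h_0\le\Delta_0/\varepsilon$, the other hypotheses imply that these cycles are binding. Neither $K$ nor the threshold for $\kappa$ depends on $r$, $\delta$ or $x_0$.*

The proof needs two lemmas. In both, $\kappa$ is small, $\rho\le\kappa$, and $\tau=\kappa^{1/4}$. All constants are independent of $\kappa$.

**Lemma 1.** *On the neighborhood $\{E+c\le4\kappa\rho\}$ of $x^*$,*

$$2\Delta=(1+O(\tau))(E+c),\qquad |x-x^*|=O(\sqrt\Delta),\qquad |v|=O(\sqrt{\rho\Delta}).\tag{3.4}$$

*This neighborhood contains the level set $\{\Delta\le\kappa\rho\}$.*

**Proof.** Let $\ell=f_r-\lambda(x^*)^Ta$. Then $\nabla\ell(x^*)=0$ and

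$$\Delta=\ell(x)-\ell(x^*)+r\sum_{i\le q}\big[B(a_i)-B(a_i^*)-B'(a_i^*)v_i\big].\tag{3.5}$$

On the neighborhood, $|v|=O(\sqrt{\rho c})=O(\tau\rho)$. Hence the barrier terms in (3.5) add up to $(1+O(\tau))c/2$.

We also have $|x-x^*|=O(\sqrt{E+c})$, $|x-\bar x|=O(\kappa)$ and $\nabla^2\ell=L+O(\kappa)$. From (3.1) and $|v|=O(\tau\sqrt c)$,

$$x-x^*=\bar ZA^{-1}e+O(\tau\sqrt{E+c}).$$

Therefore $\ell(x)-\ell(x^*)=E/2+O(\tau(E+c))$, which proves (3.4).

On the boundary of the neighborhood $\Delta>\kappa\rho$. The level set is convex and contains $x^*$, so it lies inside. ∎

**Lemma 2.** *Suppose $0<\Delta\le\kappa\min(\rho,\delta^2)$ and $\nu\le\kappa\Delta$. If the cycle is not binding, then $h=O(\nu)$. If it is binding, put $d=Z^Ts$, $Q=d^TAd$ and $G=h+c$. Then $Q\asymp\delta^2$ and*

$$s=\bar Zd+O(\kappa\delta),\qquad -e^Td=h+O(\kappa h+\nu),\tag{3.6}$$

$$\Delta_+=\Delta-(1+O(\tau))\frac{G^2}{2Q},\qquad e_+=e+\frac GQAd+O(\tau G/\delta).\tag{3.7}$$

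**Proof.** Write $s=Zd+J^\dagger w$. Apart from a constant,

$$\tilde P(s)=e^Td+\psi(w)+\chi(s),\qquad \psi(w)=\sum_{i\le q}\big[\lambda_iw_i+rB(a_i+w_i)\big].$$

Here $\chi$ is the remainder after linearizing the inactive barrier terms at $s=0$. For $N(s)\le\delta$ we have $\chi=O(\nu)$ and $\nabla\chi=O(\nu/\delta)$. If the cycle is not binding, then $e=-Z^T\nabla\chi(s)$, so $h=O(\nu)$. Assume from now on that it is binding.

The minimizer $\hat w$ of $\psi$ has components

$$\hat w_i=\rho\lambda_i^{-1/p}-a_i=-v_i+O(\rho\sqrt\Delta).$$

Thus $|\hat w|=O(\sqrt{\rho\Delta})=O(\kappa\delta)$. Put $\omega=|w-\hat w|$. The convex function $\psi$ has curvature at least $1/(C\rho)$ within distance $\rho$ of $\hat w$, so

$$\psi(w)-\psi(\hat w)\ge C^{-1}\min(\omega^2/\rho,\ \omega).$$

Define $h_x$ like $h$, with $Z(x)$ in place of $\bar Z$. Then $h_x=(1+O(\kappa))h$. Since $N(Zd)\le\delta+C|w|$,

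$$h_x+e^Td\ge-C|e||w|.\tag{3.8}$$

Shrink a maximizer in the definition of $h_x$ by the factor $1-N(J^\dagger\hat w)/\delta$, and combine it with $\hat w$. This gives a feasible point of DF. Comparison with $s$ yields

$$(h_x+e^Td)+\psi(w)-\psi(\hat w)\le C(|e||\hat w|+\nu).\tag{3.9}$$

As $|e||\hat w|+\nu=O(\tau^2\Delta)$, the last three inequalities imply

$$\min(\omega^2/\rho,\ \omega)\le C(\sqrt\Delta\,\omega+\tau^2\Delta).$$

For small $\kappa$ this excludes $\omega\ge\rho$, and then gives $\omega=O(\tau\sqrt{\rho\Delta})$. Hence

$$w=-v+O(\tau\sqrt{\rho\Delta}),\qquad |w|=O(\kappa\delta).$$

Now (3.6) follows from (3.8) and (3.9), and $Q\asymp\delta^2$ because $N(s)=\delta$.

We turn to the line search. By lemma 1, $E=O(|e|\sqrt\Delta)=O(\tau h)$, so $\Delta=O(G)$. Also

$$\lambda_i+rB'(a_i)=(Wv)_i+O(\tau\sqrt{\Delta/\rho}).$$

It follows that

$$\phi'(0)=e^Td+\sum_{i\le q}(\lambda_i+rB'(a_i))w_i=e^Td-c+O(\tau\Delta)=-(1+O(\tau))G.$$

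For $0\le t\le\alpha$, the error at $x+ts$ is at most $\Delta$, so lemma 1 applies there. In particular $|ts|=O(\sqrt\Delta)$, $-rB'(g_i(x+ts))=\bar\lambda_i+O(\tau)$ for $i\le q$, and $J(x+ts)s=w+O(\delta\sqrt\Delta)$. Therefore

$$\phi''(t)=s^TLs+O(\tau\delta^2)+O\big((\rho\Delta+\delta^2\Delta)/\rho\big)=(1+O(\tau))Q.$$

Since $\phi'(\alpha)=0$, we obtain $\alpha=(1+O(\tau))G/Q$ and the first formula in (3.7). Integrating (3.1) along the step gives the second. ∎

**Proof of theorem 1.** Constants may now depend on $\varepsilon$. Put $\Gamma=2\Delta-E$, so that $\Gamma=c+O(\tau\Delta)$. From (3.6), (3.7) and $|e|=O(G/\delta)$,

$$E_+=E+\frac{c^2-h^2}{Q}+O(\tau G^2/\delta^2),\qquad \Gamma_+=\Gamma-\frac{2cG}{Q}+O(\tau G^2/\delta^2).\tag{3.10}$$

Moreover $e_+^Td=c+O(\tau G)$. Since $N(-\bar Zd)=(1+O(\kappa))\delta$, this gives

$$h_+\ge c-O(\tau G).\tag{3.11}$$

*First stage.* Let $l$ be the first index below $k$ with $h_l\le2c_l$, or let $l=k$ if there is none. For $j<l$, (3.10) gives $E_{j+1}\le\theta E_j$ with a constant $\theta\in(0,1)$. Consequently

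$$G_j^2/\delta^2=O(\theta^j\Delta_0),\qquad c_jG_j/Q_j=O(\tau\theta^{j/2}\Delta_0).$$

Summing the changes in $\Gamma$ shows that $\Gamma_j$ and $c_j$ equal $(1+O(\tau))c_0$ for $j\le l$.

If $l>0$, then $2c_{l-1}<h_{l-1}=O(\delta\theta^{l/2}\sqrt{\Delta_0})$. Thus $l=O(\ln(\delta^2/\Delta_0))$, and by (3.2),

$$(l+1)/\delta^2=O(\tau/c_0).\tag{3.12}$$

*Second stage.* Suppose $l<k$. Put $\eta=h/c$ and $\xi=\delta^2E/c^2\asymp\eta^2$. Choose a constant $M$ such that $\eta\le2$ implies $\xi+\delta^2/Q+1\le M$.

If $\xi_j\le M$, then $E_j=O(\tau c_j)$ and $G_j=O(c_j)$. By (3.4) and (3.10), the numbers $c_j,\Gamma_j,2\Delta_j,\Gamma_{j+1},c_{j+1}$ then agree within factors $1+O(\tau)$. Relations (3.10) and (3.11) become

$$\xi_{j+1}=\xi_j+\frac{\delta^2}{Q_j}(1-\eta_j^2)+O(\tau),\qquad \eta_{j+1}\ge1-O(\tau),\tag{3.13}$$

$$\frac1{\Gamma_{j+1}}-\frac1{\Gamma_j}=\frac{2(1+\eta_j)}{Q_j}+O(\tau/\delta^2).\tag{3.14}$$

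If $\eta_j\le2$, then $\xi_{j+1}\le M$ by the choice of $M$. Otherwise $\xi_{j+1}<\xi_j$. Hence $\xi_j\le M$ for $l\le j\le k$.

Summing the first relation in (3.13) gives

$$\sum_{j=l}^{k-1}\frac{\delta^2}{Q_j}(\eta_j^2-1)\le M+O(\tau k).$$

By the second relation, every term after the first is at least $-O(\tau)$. Therefore $\sum_{j=l}^{k-1}|\eta_j-1|=O(1+\tau k)$. Now sum (3.14) and use (3.12):

$$\frac1{\Gamma_k}=(1+O(\tau))\Big(\frac1{c_0}+\sum_{j<k}\frac4{Q_j}\Big).\tag{3.15}$$

By the first stage, (3.15) also holds when $l=k$.

We have $2\Delta_k=\Gamma_k+E_k$. Here $E_k=O(\tau\Gamma_k)$ if $l<k$, and $E_k=O(\theta^k\Gamma_k)$ if $l=k$. Also $Q_j=(1+O(\tau))s_j^TLs_j$. This proves (3.3) for large $K$ and small $\kappa$.

Finally, suppose $\nu/\kappa<h_0\le\Delta_0/\varepsilon$. The first cycle is binding by lemma 2. Since $\eta_0\le\varepsilon^{-2}$, we may enlarge $M$ and begin the second stage at $l=0$. Inductively, (3.13) gives $h_j\ge\Delta_j/2>0$ for $j\ge1$. As $\nu\le\kappa\Delta_j$, lemma 2 shows that cycle $j$ is binding. ∎

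When $q=m$, a cycle can fail to be binding only if $e=0$. In that case a tangent vector can be added to $s$ to give a binding solution of DF. With this choice among ties, (3.3) holds for every $k\ge K$.

## 4. Limiting directions for the Euclidean norm

It remains to determine the numbers $s_j^TLs_j$. Let $\mu$ be the largest eigenvalue of $A$, and let $\Pi$ be the orthogonal projection onto its eigenspace. If $N$ is Euclidean and $A=\mu I$, then (3.6) already gives $s_j^TLs_j=(1+O(\tau))\mu\delta^2$ in theorem 1. In the remaining case the algorithm selects $\mu$ by itself.

**Theorem 2.** *Let assumptions 1 and 2 hold, let $N$ be Euclidean, let $A\ne\mu I$, and let $\delta\le\bar\delta$ be fixed. For each $\zeta\in\mathbb R^n$ outside three proper subspaces and each $\varepsilon>0$, the following is true for all sufficiently small $\kappa$, uniformly in $r$ and $\delta$. Suppose that*

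$$\rho\le\min(\kappa,\delta^2),\qquad x_0=x^*+\kappa\rho\zeta,\qquad \nu\le\kappa\Delta_j\quad(j<k).$$

*Then these $k$ cycles are binding, and*

$$\left|\Delta_k\Big(\frac1{\Delta_0}+\frac{8k}{\mu\delta^2}\Big)-1\right|\le\varepsilon.\tag{4.1}$$

*For $C\ln(1/\kappa)\le j<k$, the vector $s_j/\delta$ is within $\varepsilon$ of $\bar Zu$ for some unit vector $u$ with $Au=\mu u$.*

By (3.7), the tangential motion is approximately steepest descent with the step lengthened by the factor $1+c/h$. The factor 1 was analyzed by Akaike [12], and the constant factor 2 is known to select the top eigenvector [13, 14]. Here the factor varies and every step is perturbed, so we need a stable form of these facts.

For $u\ne0$ define

$$\hat u=u/|u|,\qquad R=\hat u^TA\hat u,\qquad T(u)=u-(1+|u|)\frac{A\hat u}{R},\qquad \Phi(u)=|\Pi\hat u|^2(\mu-R).$$

Let $S$ be the set of unit eigenvectors for $\mu$, and let $\Omega=\{u:\Pi u\neq0\}$.

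**Lemma 3.**

(a) *If $\Phi(u)>0$, then $b=A\hat u-R\hat u$ satisfies $|b|\ge\Phi(u)$ and $\Phi(b)\ge\Phi(u)$.*

(b) *For $u\neq0$ we have $|T(u)|\ge1$ and $|\Pi T(u)|\ge|\Pi\hat u|$.*

(c) *On a neighborhood $V$ of $S$, the map $T$ reduces the distance to $S$ by a fixed factor less than one. Each compact subset of $\Omega$ is mapped into $V$ by some iterate of $T$.*

**Proof.** (a) We have $|\Pi b|=(\mu-R)|\Pi\hat u|\ge\Phi(u)$. The matrix $H=\mu I-A$ is positive semidefinite, and $\hat u^THb=-|b|^2$. The Cauchy–Schwarz inequality gives $|b|^4\le(\mu-R)\,b^THb$. Hence

$$\Phi(b)=|\Pi b|^2\,b^THb/|b|^4\ge|\Pi b|^2/(\mu-R)=\Phi(u).$$

(b) This follows from $\hat u^TT(u)=-1$ and

$$|\Pi T(u)|=|\Pi\hat u|\big((1+|u|)\mu/R-|u|\big).\tag{4.2}$$

(c) Near $S$, write $u=(1+t)\bar u+u'$ with $\bar u\in S$ and $\Pi u'=0$. Expansion gives

$$T(u)=-\bar u+(I-2A/\mu)u'+O(t^2+|u'|^2).$$

On the null space of $\Pi$, the matrix $I-2A/\mu$ has norm less than one. This proves contraction on a set $V=\{\operatorname{dist}(u,S)<\sigma\}$ with $\sigma>0$ small.

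Now consider any orbit of $T$ in $\Omega$. Direct calculation gives

$$T(u)^TA^{-1}T(u)=u^TA^{-1}u+(1-|u|^2)/R.$$

By (b), $u^TA^{-1}u$ is nonincreasing after the first step. It therefore converges, and $|u|\to1$. Consequently

$$(1+|u|)^2\,|\hat u-A\hat u/R|^2=|T(u)+\hat u|^2=|T(u)|^2-1\to0.$$

All limit points are thus unit eigenvectors. They belong to a single eigenvalue $\mu'$, because $u^TA^{-1}u$ converges. If $\mu'<\mu$, then (4.2) shows that $|\Pi u|$ grows by factors tending to $2\mu/\mu'-1>1$, which is impossible.

So every orbit enters $V$. The open sets $T^{-j}(V)$ increase and cover $\Omega$, and compactness completes the proof. ∎

**Proof of theorem 2.** We require $\bar J\zeta$, $\Pi\bar Z^TL\zeta$ and $(I-\Pi)\bar Z^TL\zeta$ to be nonzero. Since $\bar Z^TL$ is onto, this excludes three proper subspaces. Constants may depend on $\zeta$.

By (3.1) and lemma 1,

$$c_0\asymp\kappa^2\rho,\qquad E_0=O(\kappa c_0),\qquad 2\Delta_0=(1+O(\tau))c_0,\qquad h_0\asymp\delta\kappa\rho.$$

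Thus (3.2) holds. Put $u_j=\delta e_j/c_j$, so that $|u_j|=\eta_j$. Then $|u_0|=O(1/\kappa)$, and $\Phi(u_0)\ge2\varphi$ for a constant $\varphi>0$.

We may assume $k\ge1$. Then

$$\nu\le\sqrt{\rho\delta^2\cdot\kappa\Delta_0}=O(\tau^2h_0).$$

The bound $\nu=O(\tau^2h_j)$ also holds if the earlier cycles were binding and $|u_j|\ge1/2$, since then $c_j\asymp\Delta_j$. Whenever it holds, cycle $j$ is binding and (3.6) gives $d_j=-\delta\hat u_j+O(\tau\delta)$. The proof of theorem 1 gives $c_{j+1}=(1+O(\tau))c_j$. By (3.7),

$$u_{j+1}=T(u_j)+O\big(\tau(1+|u_j|)\big).\tag{4.3}$$

The estimates below keep $|u_j|\ge1/2$ for $j\ge1$, so (4.3) applies inductively to all $j<k$.

Let $M_1>2$ be a large constant. While $|u_j|\ge M_1$ and $\Phi(u_j)\ge\varphi$, we have

$$u_{j+1}/|u_j|=-b_j/R_j+O(\tau+1/|u_j|).$$

The function $\Phi$ is Lipschitz on the unit sphere. Lemma 3(a) therefore gives $|u_{j+1}|\ge1$ and

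$$\Phi(u_{j+1})\ge\Phi(u_j)-O(\tau+1/|u_j|).$$

These cycles belong to the first stage, in which $E_j$ falls geometrically and $c_j$ is nearly constant. There are $O(\ln(1/\kappa))$ of them, and over them $\sum1/|u_j|=O(1/M_1)$. The total loss in $\Phi$ is $O(\tau\ln(1/\kappa)+1/M_1)$, which is below $\varphi$ for large $M_1$ and small $\kappa$.

Hence $\Phi(u_i)\ge\varphi$ at the first index $i$ with $|u_i|<M_1$, if it occurs before $k$. By lemma 3(b), $u_{i+1}$ lies in a fixed compact subset of $\Omega$. Since $T$ is smooth on $\Omega$, lemma 3(c) and (4.3) bring the sequence into $V$ after a bounded number of further cycles. From then on its distance to $S$ contracts, up to an error $O(\tau)$ per cycle. Lemma 3(b) keeps $|u_j|\ge1/2$ throughout.

Thus $\operatorname{dist}(u_j,S)=O(\tau)$ and $Q_j=(1+O(\tau))\mu\delta^2$ for $j\ge C\ln(1/\kappa)$. This proves the statement about $s_j$. The earlier terms in (3.15) contribute $O(\ln(1/\kappa)/\delta^2)=O(\tau/c_0)$. Since $E_0=O(\kappa c_0)$, we have $E_k=O(\tau\Gamma_k)$ in both stages. Now (3.15) gives (4.1). ∎

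To interpret the theorem, fix $\kappa$ and $\delta$ and let $r\to0$. Halving the error then takes about $\mu\delta^2/(8\Delta_0)\asymp1/\rho$ cycles, which is the order of the condition number of $\nabla^2P(x^*)$. The hypothesis on $\nu$ holds during these cycles in each of three cases:

- $q=m$;
- $p>1$ and $r$ is small;
- $p=1$ and $\delta$ is a sufficiently small constant.

In the last two cases, adding distant bounds to make $\tilde P$ strictly convex, as suggested in [1, section 4], does not remove the delay.

## 5. Convergence with a variable radius

We now use rule (2.1). The norm is arbitrary, and assumption 2 is replaced by

**Assumption 3.** $B(z)=-\ln z$, and $f$ is strongly convex.

**Theorem 3.** *Let assumptions 1 and 3 hold, and fix $\delta_0>0$ and $\bar\Delta>0$. There are positive constants $C$ and $r_0$ with the following property. If $r\le r_0$, $\Delta_0\le\bar\Delta$ and $0<\varepsilon\le r$, the variable radius algorithm reaches $\Delta_k\le\varepsilon$ within*

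$$C\Big(\sqrt{\Delta_0/r}+\ln(1/\varepsilon)\Big)\tag{5.1}$$

*cycles.*

In particular, the bound is logarithmic when $\Delta_0=O(r)$. The proof shows that the rule never makes the radius much smaller than $\sqrt{\min(r,\Delta)}$, and that each cycle either reduces the radius or makes substantial progress.

We first collect some bounds. The point $x^*$ minimizes $f-\sum\lambda_i^*g_i$, where $\lambda_i^*=r/g_i(x^*)$. Hence

$$f(x^*)+\sum_i\lambda_i^*g_i(\hat x)\le f(\hat x)+mr,$$

so $x^*$ and $\lambda^*$ are bounded. Strong convexity and the exact line search give

$$N(x-x^*)^2\le C\Delta,\qquad \alpha^2N(s)^2\le C(\Delta-\Delta_+).\tag{5.2}$$

The iterates and the steps are therefore bounded.

For all $i\le m$, write $a_i=g_i(x)$, $w_i=\nabla g_i(x)^Ts$ and $z_i=a_i+w_i$. Put $\tilde\phi(t)=\tilde P(ts)$. Assumption 1 gives $\tilde P(s')\le P(x+s')$ for every $s'$.

A cycle which is not binding has $\alpha\le1$. This is clear if $x+s$ is not strictly feasible. Otherwise concavity gives

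$$\frac{\nabla g_i(x+s)^Ts}{g_i(x+s)}\le1-\frac{a_i}{g_i(x+s)}\le\frac{w_i}{z_i},$$

and so $\phi'(1)\ge\tilde\phi'(1)=0$. The radius therefore grows only when $1.2\,\delta<\alpha N(s)$. Hence the radii are bounded, and all Taylor expansions below have uniform constants.

Let $x'$ be strictly feasible, and let $\theta\in[0,1]$ satisfy $\theta N(x'-x)\le\delta$. Optimality of $s$ gives $\nabla\tilde P(s)^T(\theta(x'-x)-s)\ge0$. With assumption 1, this yields

$$\nabla f(x)^Ts+r\sum_i\frac{(1-\theta)a_i+\theta g_i(x')}{z_i}\le\theta\big(f(x')-f(x)\big)+mr.\tag{5.3}$$

**Lemma 4.** *Suppose that $\Delta>0$, and that $\delta\ge r$ or $\Delta\le r$. Then $z_i\ge r/C$ for all $i$. Moreover, there is a constant $\beta\in(0,1)$ such that*

(a) *if $\delta^2\le\beta\min(r,\Delta)$, then $\alpha\ge0.8$;*

(b) *if $N(s)<\delta$ and $N(s)^2\le\beta\min(r,\Delta)$, then $\Delta_+\le\Delta/2$.*

**Proof.** In (5.3) take $x'=\hat x$, and take $\theta\le1/2$ to be a small constant times $\delta$. This gives

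$$r(a_i+\delta)/z_i\le C(r+\delta).$$

The bound on $z_i$ follows if $\delta\ge r$. If $\Delta\le r$, put $t_i=a_i/g_i(x^*)$. Since $x^*$ minimizes $f-\sum\lambda_i^*g_i$, we have $\Delta\ge r\sum(t_i-1-\ln t_i)$. Thus $t_i\ge\exp(-2)$ and $a_i\ge r/C$, and the bound follows again.

(a) Put $l_i=a_i+0.8w_i=0.2a_i+0.8z_i$. Then $l_i\ge r/C$ and $|w_i|\le5l_i$. Also

$$g_i(x+0.8s)=l_i\big(1+O(\delta^2/r)\big),\qquad \nabla g_i(x+0.8s)^Ts=w_i+O(\delta^2).$$

For small $\beta$, the point $x+0.8s$ is therefore strictly feasible and $\phi'(0.8)=\tilde\phi'(0.8)+O(\delta^2)$.

Suppose $\alpha<0.8$. Then $-\tilde\phi'(0.8)\le C\delta^2$. For $0\le t\le1$,

$$-\tilde\phi'(t)=-\tilde\phi'(1)+(1-t)\,r\sum_i\frac{w_i^2}{(a_i+tw_i)z_i},\tag{5.4}$$

and every term on the right is nonnegative. If $a_i<z_i/2$, the $i$th term at $t=0.8$ is at least $r/20$, which is impossible for small $\beta$. Hence $l_i\le2a_i$ for all $i$. Convexity and (5.4) now give

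$$P(x)-\tilde P(s)\le-\tilde\phi'(0)\le-10\,\tilde\phi'(0.8)\le C\delta^2.$$

On the other hand, let $\theta=\min(1,\delta/N(x^*-x))$. Then

$$\tilde P(s)\le P(x+\theta(x^*-x))\le P(x)-\theta\Delta.$$

By (5.2), $\theta\Delta\ge C^{-1}\min(\Delta,\delta\sqrt\Delta)\ge C^{-1}\delta^2/\sqrt\beta$. The two estimates conflict for small $\beta$.

(b) Here $s$ is a global minimizer of $\tilde P$, so $\tilde P(s)\le P(x^*)$. Since $g_i(x+s)=z_i(1+O(N(s)^2/r))$, we have $P(x+s)\le\tilde P(s)+CN(s)^2$. Thus $\Delta_+\le C\beta\Delta\le\Delta/2$. ∎

Put $\beta'=\beta/2.25$, and take $r_0\le\min(\beta',\delta_0^2)$. Then, for all $k$,

$$\delta_k^2\ge\beta'\min(r,\Delta_k).\tag{5.5}$$

Indeed, (5.5) holds initially and implies that $\delta_k\ge r$ or $\Delta_k\le r$. By lemma 4(a), the radius is reduced only when $\delta_k^2>\beta\min(r,\Delta_k)$. So (5.5) persists, and lemma 4 applies at every cycle.

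**Lemma 5.** *If $r_0$ is small enough, there is a constant $K$ such that every cycle with $\alpha\ge0.8$ satisfies*

(a) $\Delta-\Delta_+\ge C^{-1}\min(r,\Delta)$;

(b) $\Delta-\Delta_+\ge C^{-1}\sqrt{r\Delta}$, *provided that $\Delta\ge Kr\ln(1/r)$.*

**Proof.** (a) If $N(s)^2\ge\beta'\min(r,\Delta)$, use (5.2). Otherwise (5.5) shows that the cycle is not binding, and lemma 4(b) applies.

(b) We have $\Delta\ge r$. We may assume $\Delta_+\ge\Delta/2$ and $N(s)^2\le\Delta$, since otherwise the decrease is at least $\Delta/C$.

For the trial step $t=r^2$ and small $r$,

$$g_i(x+ts)\ge tz_i-Ct^2\ge r^4.$$

The exact search does at least as well as this step, and $P(x^*)\ge f(x^*)-Cr$. Hence

$$\Delta/2\le\Delta_+\le f(x)-f(x^*)+Cr\ln(1/r).$$

For large $K$ this gives $f(x)-f(x^*)\ge\Delta/4$.

Put $D=\min(\Delta,\delta\sqrt\Delta)$. Then $N(s)^2\le D$, and $D\ge\sqrt{\beta'r\Delta}$ by (5.5). Apply (5.3) with $x'=x^*$ and $\theta=\min(1,\delta/N(x^*-x))$, and drop the positive sum. This gives

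$$\nabla f(x)^Ts\le-D/C+mr.$$

Since $x+0.8s$ is feasible, concavity gives $g_i(x+ts)\ge(1-1.25t)a_i$ for $0\le t\le0.4$. On this interval $-\ln(1-1.25t)\le2t$. Therefore

$$\phi(t)-\phi(0)\le t(-D/C+3mr)+Ct^2D.$$

The ratio $r/D$ is at most $(\beta'K\ln(1/r))^{-1/2}$, so the term $3mr$ can be absorbed. A small constant $t$ now gives a decrease of at least $D/C$. ∎

**Proof of theorem 3.** Suppose $\Delta_k>\varepsilon$. We count the cycles $j<k$ with $\alpha_j\ge0.8$.

- If $\Delta_j\ge Kr\ln(1/r)$, lemma 5(b) reduces $\sqrt\Delta$ by at least $\sqrt r/C$. There are $O(\sqrt{\Delta_0/r})$ such cycles.
- If $r\le\Delta_j<Kr\ln(1/r)$, lemma 5(a) reduces $\Delta$ by at least $r/C$. There are $O(\ln(1/r))$ such cycles.
- If $\Delta_j<r$, lemma 5(a) reduces $\Delta$ by a fixed factor. There are $O(\ln(r/\varepsilon))$ such cycles.

Each of these multiplies the radius by at most 1.5, and each remaining cycle divides it by 1.5. By (5.5), $\delta_k^2\ge\beta'\varepsilon$. The remaining cycles therefore outnumber those already counted by at most $O(\ln(1/\varepsilon))$. This proves (5.1). ∎

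## 6. Comparison with Newton's method

Powell [15] used a circular boundary to slow down Karmarkar's algorithm. The same geometry separates the methods considered here. Take $n=2$, $m=1$, the Euclidean norm, the logarithmic barrier, and

$$f(x)=\tfrac12|x-(2,0)|^2,\qquad g(x)=\tfrac12(1-|x|^2),\qquad x_0=\sqrt{\tfrac12-r}\;(1,1).$$

Assumptions 1–3 hold, with $\bar x=(1,0)$. We have $g(x_0)=r$, and $\Delta_0\to2-\sqrt2>1/2$ as $r\to0$.

**Theorem 4.** *Fix $\delta_0>0$. For small $r$, the number of cycles needed to reach $\Delta\le1/2$ in this example is*

(a) *$\asymp r^{-1/2}$ with the variable radius;*

(b) *at least $1/(Cr)$ with the fixed radius;*

(c) *at least $1/(Cr)$ with the Newton directions $-(\nabla^2P)^{-1}\nabla P$, for any positive step sizes which preserve strict feasibility.*

**Proof.** Write $\nabla f=Ze+\lambda\nabla g$, where $Z$ is a unit vector orthogonal to $\nabla g=-x$. At $(1,1)/\sqrt2$ we have $\lambda=\sqrt2-1$ and $|e|=\sqrt2$. Choose a fixed disc $U$ about this point on which $\lambda$, $|e|$ and $|x|$ are bounded away from zero, and on which $\Delta>1/2$ for small $r$.

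Suppose the iterates first leave $U$ at index $k$. Put $t_j=|x_{j+1}-x_j|$ and $\Lambda=\sum_{j<k}t_j$, so that $\Lambda\ge1/C$. Let $\sigma\ge0$ bound the slopes $\nabla g(x_j)^Ts_j/|s_j|$ from above for $j<k$. Then

$$g(x_{j+1})\le g(x_j)+\sigma t_j-t_j^2/2.$$

Summing, and using $g(x_k)>0$, gives

$$\frac{\Lambda^2}{2k}\le\frac12\sum_{j<k}t_j^2\le r+\sigma\Lambda,\qquad\text{so}\qquad k\ge\frac1{C(r+\sigma)}.\tag{6.1}$$

It remains to bound the slopes. Put $a=g(x)$, $d=Z^Ts$ and $w=\nabla g^Ts$. Problem DF minimizes

$$ed+\lambda w-r\ln(a+w)\quad\text{subject to}\quad d^2+w^2/|x|^2\le\delta^2.$$

Since $e\ne0$, the cycle is binding. If $w>0$, a small decrease in $w$ is feasible, so $\lambda\le r/(a+w)$. Hence $w\le r/\lambda$, and the slope is at most $Cr/\delta$.

With a fixed radius, (6.1) now proves (b). With the variable radius, (5.5) allows $\sigma=O(\sqrt r)$. This gives the lower bound in (a), and theorem 3 gives the upper bound.

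For (c), we have $\nabla^2P=(1+r/a)I+(r/a^2)xx^T$. The Newton direction therefore has

$$d=-\frac{ea}{a+r},\qquad w=\frac{(r/a-\lambda)|x|^2}{1+r/a+r|x|^2/a^2}\le a.$$

If $w>0$, then $a<r/\lambda$, and so $w/|s|\le(a+r)/|e|=O(r)$. Relation (6.1) completes the proof. ∎

## 7. Summary and conclusions

Keeping the barrier in the model does not by itself remove the effect of ill-conditioning. In the setting of theorem 2, a fixed radius makes each direction almost tangential, and the number of cycles needed to halve the error has the order of the condition number.

With rule (2.1), under assumptions 1 and 3, Lasdon's case against quadratic models takes a precise form. For a bounded initial error and accuracy of order $r$, the worst case is of order $r^{-1/2}$ cycles, whereas the primal Newton method can need order $r^{-1}$. This comparison concerns a single barrier function. It does not count the work of solving DF, and it does not apply to path-following or primal-dual methods.

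No new computations are reported here. Lasdon's problem 3, which has two active constraints in four variables, shows the same ordering as the theory [1, tables 4–6]. The radii 0.5 and 0.1 and the variable radius took 63, 40 and 27 cycles in total, and ended at $P=-43.955$, $-43.993$ and $-43.994$. Those runs used the inverse barrier and approximate solutions of DF, so they are only an illustration. The one problem on which he reported that the rule did badly does not satisfy assumption 1. We have not extended theorem 3 to other barriers or to nonconvex programs.
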